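# Optimal Spectral Model Selection for Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of topics $K$ in latent Dirichlet allocation can be read from the singular values of a second-order moment. Cheng, He and Liu estimated these values to accuracy of order $(1/L+1/V)/\sqrt{D\delta}$, with probability $1-\delta$, from $D$ documents of length $L$ over $V$ words. We improve this to $\big(1/(L\sqrt V)+1/V\big)\sqrt{\log(1/\delta)/D}$, up to a factor $\log\log K$. The result extends to arbitrary topics, needs no spectral gap, and is minimax optimal up to the same factor. For bounded $K$ and short documents, we also find the exact constant in the minimax error and the sharp threshold for recovering $K$.

## 1 Introduction

Latent Dirichlet allocation (LDA) [BNJ03] describes each document as a mixture of $K$ topics, and most algorithms for fitting it take $K$ as an input. When the topics are linearly independent, $K$ is the rank of a second-order moment $\mathbf M_2$ [AGH+14]. Cheng, He and Liu [CHL15, Theorem 2.1] showed that, for topics drawn from a symmetric Dirichlet distribution, the empirical moment satisfies

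$$\max_i|\sigma_i(\hat{\mathbf M}_2)-\sigma_i(\mathbf M_2)|\le \frac1{\sqrt{D\delta}}\sqrt{\frac2{L^2}+\frac2{V^2}+\text{higher-order terms}}\tag{1}$$

with probability $1-\delta$. Thresholding at this level gives a lower bound on $K$. A related approach appears in [Gut13].

Later work obtained other guarantees. Bing, Bunea and Wegkamp [BBW20] recover $K$ when every topic has an anchor word. The rule of Klopp et al. [KPST23] corresponds to a threshold of order $\log(D+V)/L$ on the second moment. The sharpest spectral analysis we know is by Ke and Wang [KW24a, KW24b], who also recover singular vectors. For fixed $K$ and comparable word frequencies, [KW24b] assumes $L\ge\log^3D$ and $\sigma_K\gtrsim \log D/\sqrt{DLV}$. Cai, Ke and Turner [CKT23] reach the smaller scale $1/(L\sqrt{DV})$, with a lower bound of the same order, but only for testing $K=1$ against $K>1$. Low-rank recovery from word pairs is studied in [HKKV18].

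We show that the whole spectrum can be estimated at this testing scale when $L\lesssim\sqrt V$, and we find the rate for longer documents as well. The contributions are the following.

1. For arbitrary topics and all $D$, $V$, $K$ and $L\ge2$, we estimate every singular value of $\mathbf M_2$ at the minimax rate, up to a factor $\log\log K$. The estimator learns its noise level from the data.
2. For bounded $K$ and short documents, we identify the exact level $\theta$ above which singular values are visible. Those above it can be estimated to within $o(\theta)$, and the minimax error is $(\frac12+o(1))\theta$.
3. We obtain a lower confidence bound on $K$ that is valid for all topics, and a sharp threshold for exact recovery. Recovery is possible from far fewer than $V$ words in total.

Several ingredients come from earlier work. Eigenvalues of asymmetrized or split data are used for low-rank signals in [CCF21, BCN23, BCL25, BCLQ26]. Locating eigenvalues through the characteristic polynomial is the method of [BCG22]; see also [HL25]. For independent entries, its second moment is a permanent [Han25, HS26]. Unbiased cycle statistics for spectra appear in [KV17]. Our exact threshold is of Kesten–Stigum type, as in block models [MNS15] and sparse matrix completion [BCN23, SZ24].

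Section 2 gives the estimators and their guarantees. Section 3 proves the lower bounds, and Section 4 discusses extensions and limitations.

## 2 Estimating the Spectrum and the Number of Topics in LDA

### 2.1 Notation and Problem Formulation

The topics $\mu_1,\dots,\mu_K$ are fixed probability vectors in $\mathbb R^V$. Documents are generated independently in two steps.

1. Draw $h_d\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$ and put $p_d=\sum_kh_{dk}\mu_k$.
2. Draw $L\ge2$ words independently from $p_d$.

| Notation | Definition |
|---|---|
| $\alpha_0$ | $\sum_k\alpha_k$, taken as known, as in [CHL15] |
| $\mathbf M_1$, $\mathbf M$ | $\mathbb E p_d$ and $\mathbb E p_dp_d^\top$ |
| $\kappa$ | $(\mathbb E\Vert p_d\Vert^4)^{1/2}$, which is at most $\max_k\Vert\mu_k\Vert^2$ |
| $\omega$ | Largest entry of any topic |
| $\Gamma_d$ | $\mathrm{diag}(p_d)-p_dp_d^\top$ |
| $\ell_K$ | $\log\log(16K)$ |

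Unmarked norms are Euclidean or spectral. The letter $C$ denotes constants that may change from line to line and are absolute unless stated otherwise. Since $0\preceq\Gamma_d\preceq\mathrm{diag}(p_d)$, we have $\|\Gamma_d\|_F\le\|p_d\|$.

The goal is to estimate the singular values $\sigma_1\ge\dots\ge\sigma_V$ of

$$\mathbf M_2=\mathbf M-\frac{\alpha_0}{\alpha_0+1}\mathbf M_1\mathbf M_1^\top=\sum_k\frac{\alpha_k}{\alpha_0(\alpha_0+1)}\mu_k\mu_k^\top .$$

### 2.2 Solution Outline

The proof of (1) bounds a norm of $\hat{\mathbf M}_2-\mathbf M_2$, and no argument of that kind can give our rate. Indeed, $\mathbf M_2\mathbf 1=\mathbf M_1/(\alpha_0+1)$, and estimating a nearly uniform distribution from $DL\ge V$ words incurs Euclidean error of order $(DL)^{-1/2}$. For fixed $\alpha_0$, every estimate of $\mathbf M_2$ therefore has worst-case spectral error of order at least $(DLV)^{-1/2}$.

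We estimate smoothed eigenvalue counts instead. Section 2.3 obtains them from the characteristic polynomial of a split moment. Splitting costs a constant factor, so Section 2.4 uses a different statistic, built from all word pairs.

### 2.3 Convergence Rate for Arbitrary Topics

Let $J$ be the least odd integer with $J\ge8\log(1/\delta)$. Form $J$ disjoint blocks of $2n$ documents, where $n=\lfloor D/(2J)\rfloor$. If $n=0$, output zeros. Otherwise, treat each block as follows.

Put $m=\lfloor L/2\rfloor$. Let $\hat p_d'$ and $\hat p_d''$ be the frequency vectors of the first $m$ words and the next $m$ words of document $d$. Choose $\gamma\in[0,1)$ with $2\gamma/(1+\gamma^2)=\alpha_0/(\alpha_0+1)$, and set

$$x_j=\frac{\hat p'_{2j-1}-\gamma\hat p'_{2j}}{\sqrt{n(1+\gamma^2)}},\qquad y_j=\frac{\hat p''_{2j-1}-\gamma\hat p''_{2j}}{\sqrt{n(1+\gamma^2)}},\qquad \hat S=\sum_{j=1}^nx_jy_j^\top .$$

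The integer $Z_d=m^2\langle\hat p_d',\hat p_d''\rangle$ counts coincidences between the two halves of document $d$. With a large absolute constant $C_0$, put

$$Z^{(1)}=\sum_dZ_d,\qquad Z^{(2)}=\sum_dZ_d^2,\qquad w=\frac{C_0(Z^{(1)}Z^{(2)})^{1/4}}{nm^2}.$$

If $w=0$, the block outputs zeros. Otherwise, let $\phi$ be the entire function with $\phi'(z)\propto e^{-\cosh z}$ that increases from $0$ to $1$ along the real line. Define

$$\hat N(t)=\operatorname{tr}\phi\big((\hat S-tI)/w\big)-V\phi(-t/w).\tag{2}$$

The block's estimate $\hat\lambda_i$ is the largest $t\in\{0,w,2w,\dots\}\cap[0,1]$ with $\hat N(t)\ge i-\frac12$, or zero if there is none.

Finally, $\hat\sigma_i$ is the median of the $J$ block estimates. Each block requires one eigenvalue computation and $O(DL^2)$ evaluations of (2). Neither $K$ nor $\kappa$ is an input.

**Theorem 2.1.** *Let $0<\delta\le1/2$. For every LDA model, with probability at least $1-\delta$,*

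$$\max_i|\hat\sigma_i-\sigma_i|\le\delta_*:=C\sqrt{\frac{\log(1/\delta)}D}\left[\kappa+\ell_K\Big(\frac{\sqrt\kappa}L+\frac{\kappa^{3/4}}{\sqrt L}\Big)\right],$$

*and $\hat\sigma_i=0$ for all $i>K$. In particular, $\delta_*\le C\ell_K(\kappa+\sqrt\kappa/L)\sqrt{\log(1/\delta)/D}$.*

*Proof.* If $n=0$, then $\sigma_1\le\kappa\le\delta_*$. Otherwise $n\ge D/(4J)$. Fix a block and condition on its vectors $p_d$.

All the vectors $x_j,y_j$ are now independent. Both $x_j$ and $y_j$ have mean and covariance

$$q_j=\frac{p_{2j-1}-\gamma p_{2j}}{\sqrt{n(1+\gamma^2)}},\qquad C_j=\frac{\Gamma_{2j-1}+\gamma^2\Gamma_{2j}}{nm(1+\gamma^2)}.$$

The matrix $S=\sum_jq_jq_j^\top$ has rank at most $K$. Since the $p_d$ are nonnegative, $n\|q_j\|^2$ is at most a convex combination of $\|p_{2j-1}\|^2$ and $\|p_{2j}\|^2$. In particular $\operatorname{tr}S\le1$. Define

$$\Lambda_d=m^2\|p_d\|^2,\quad\Lambda^{(1)}=\sum_d\Lambda_d,\quad\Lambda^{(2)}=\sum_d(\Lambda_d+\Lambda_d^2),\quad\bar\rho=\frac{(\Lambda^{(1)}\Lambda^{(2)})^{1/4}}{nm^2}.$$

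Then $\sum_j\|C_j\|_F^2\le\Lambda^{(1)}/(nm^2)^2$ and $\sum_j\|q_j\|^4\le\Lambda^{(2)}/(nm^2)^2$. Hence the quantity $\rho$ in Lemma 2.2 is at most $\sqrt2\bar\rho$. By that lemma, with probability at least $0.95$, the hypothesis of Lemma 2.3 holds for all bandwidths $w\ge C\bar\rho$.

Intersect this event with the event of Lemma 2.4. There are two cases.

- If $Z^{(1)}\ge1$, each $Z^{(i)}$ is within a constant factor of $\Lambda^{(i)}$. For large $C_0$, the chosen $w$ is then admissible and is $O(\bar\rho)$, so Lemma 2.3 applies.
- If $Z^{(1)}=0$, then $\Lambda^{(1)}\le C$. Thus $\|S\|\le\Lambda^{(1)}/(nm^2)\le C\bar\rho$, and the zero output is accurate.

In both cases, $\max_i|\hat\lambda_i-\lambda_i(S)|\le C\ell_K\bar\rho$, and $\hat\lambda_i=0$ for $i>K$.

Now remove the conditioning. The choice of $\gamma$ gives $\mathbb ES=\mathbf M_2$. Moreover,

$$\mathbb E\|S-\mathbf M_2\|_F^2\le\kappa^2/n,\qquad\mathbb E\Lambda^{(1)}\le2nm^2\kappa,\qquad\mathbb E\Lambda^{(2)}\le2n(m^2\kappa+m^4\kappa^2).$$

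By Markov's inequality, with probability at least $0.95$,

$$\|S-\mathbf M_2\|\le\frac{C\kappa}{\sqrt n}\qquad\text{and}\qquad\bar\rho\le\frac C{\sqrt n}\Big(\frac{\sqrt\kappa}m+\frac{\kappa^{3/4}}{\sqrt m}\Big).$$

By Weyl's inequality, each block therefore satisfies both conclusions with probability at least $3/4$. By Hoeffding's inequality, a majority of blocks do so with probability at least $1-e^{-J/8}\ge1-\delta$. The medians then satisfy both conclusions. ∎

**Lemma 2.2.** *Let $x_1,y_1,\dots,x_n,y_n$ be independent real random vectors, where $x_j$ and $y_j$ both have mean $q_j$ and covariance $C_j$. Put $S=\sum q_jq_j^\top$, $\hat S=\sum x_jy_j^\top$, and*

$$\eta_1^2=\sum_j\|C_j\|_F^2,\qquad\eta_2^2=\sum_j\|q_j\|^4,\qquad\rho^2=\eta_1(\eta_1+\eta_2).$$

*Let $f(z)=\det(zI-\hat S)/\det(zI-S)$ and $\Omega_w=\{z\in\mathbb C:\operatorname{dist}(z,\operatorname{spec}S)\ge w\}$. For positive $w\ge40\rho$,*

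$$\mathbb E\sup_{\Omega_w}|f-1|^2\le2500\rho^2/w^2.$$

*Proof.* **Step 1: an orthogonal expansion.** Let $P,X,Y$ have columns $q_j,x_j,y_j$. Write $E=X-P$, $E'=Y-P$ and $R=(zI-S)^{-1}$. We have

$$\det(zI-\hat S)=\det\begin{pmatrix}zI&X\\Y^\top&I\end{pmatrix},\qquad\begin{pmatrix}zI&P\\P^\top&I\end{pmatrix}^{-1}=\begin{pmatrix}R&-RP\\-P^\top R&I+P^\top RP\end{pmatrix}.$$

Sylvester's determinant identity gives

$$f(z)=\det(I_{2n}+W)=\sum_{A\subseteq[2n]}\det W_A,\qquad W=\begin{pmatrix}-P^\top RE&I+P^\top RP\\E'^\top RE&-E'^\top RP\end{pmatrix},$$

where $W_A$ denotes a principal submatrix.

The vector $x_j-q_j$ occurs only in column $j$ of $W$, and that column is linear in it. The same holds for $y_j-q_j$ and row $n+j$. Consequently the minors $\det W_A$ are orthogonal in $L^2$, and entries lying in distinct rows and distinct columns are independent.

Put $T=(\mathbb E|W_{ij}|^2)_{ij}$. Lemma A.1 yields

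$$1+\mathbb E|f-1|^2=\sum_A\mathbb E|\det W_A|^2\le\sum_Ae^{|A|}\operatorname{per}T_A\le\exp\Big(\sum_{k\ge1}\frac{e^k}k\operatorname{tr}T^k\Big).\tag{3}$$

For the last inequality, expand the permanents into families of disjoint directed cycles and drop the requirement of disjointness.

**Step 2: the traces.** Let $a_j=\|q_j\|\|Rq_j\|$ and $b_j=\|RC_j\|_F$. By Cauchy–Schwarz,

$$q_i^\top RC_j\bar Rq_i\le a_ib_j,\qquad\operatorname{tr}(C_iRC_j\bar R)\le b_ib_j,\qquad|q_i^\top Rq_j|^2\le a_ia_j.$$

Thus, entrywise,

$$T\le\begin{pmatrix}ab^\top&2I+2aa^\top\\bb^\top&ba^\top\end{pmatrix}.$$

The trace of the $k$th power of the right side is a sum of $2^k$ traces of block products. Each product contains a rank-one factor and uses the two off-diagonal blocks equally often. Hence $\operatorname{tr}T^k\le(2t)^k$, where $t^2=2\|b\|^2(1+\|a\|^2)$.

Put $\tau(z)=\|a\|\|b\|+\|b\|^2$ and suppose $\tau\le1/400$. Then $\operatorname{tr}T\le2\tau$, $t^2\le2\tau$ and $2et\le1/2$. The exponent in (3) is at most $2e\tau+(2et)^2\le65\tau$, so

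$$\mathbb E|f(z)-1|^2\le80\tau(z).\tag{4}$$

**Step 3: uniformity in $z$.** Use $\|a\|\|b\|\le\frac{\eta_1}{2\eta_2}\|a\|^2+\frac{\eta_2}{2\eta_1}\|b\|^2$. (If $\eta_1\eta_2=0$, this product vanishes.) Expanding in an eigenbasis of $S$ gives weights $\pi_i\ge0$, independent of $z$, such that

$$\tau(z)\le\sum_i\frac{\pi_i}{|z-\lambda_i(S)|^2},\qquad\sum_i\pi_i=\rho^2.$$

In particular, (4) holds on $U=\{z:w/2\le\operatorname{dist}(z,\operatorname{spec}S)\le3w/2\}$. This set lies in a horizontal strip of height $3w$, so

$$\int_U|z-\lambda_i|^{-2}\,dA\le3w\int_{\mathbb R}\frac{dx}{\max(w^2/4,x^2)}=24.$$

The function $f-1$ vanishes at infinity. The maximum principle, followed by the mean-value inequality on discs of radius $w/2$, gives

$$\sup_{\Omega_w}|f-1|^2\le\frac4{\pi w^2}\int_U|f-1|^2\,dA.$$

Taking expectations proves the lemma. ∎

The next two lemmas are proved in Appendix A.

**Lemma 2.3.** *There is an absolute constant $\epsilon_0\in(0,1/2)$ with the following property. Suppose $0\preceq S\preceq I$ has rank at most $K$ and $|f-1|\le\epsilon_0$ on $\Omega_w$. Then the estimates defined from (2) satisfy $|\hat\lambda_i-\lambda_i(S)|\le C\ell_Kw$ for all $i$, and $\hat\lambda_i=0$ for $i>K$.*

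**Lemma 2.4.** *Given the $p_d$, with probability at least $0.95$, we have $Z^{(i)}\le C\Lambda^{(i)}$ and $\Lambda^{(i)}\le C(1+Z^{(i)})$ for $i=1,2$.*

In the setting of (1), $\kappa$ is of order $1/V$ by Lemma B.1. Together with $2\ell_K\kappa^{3/4}/\sqrt L\le\kappa+\ell_K^2\sqrt\kappa/L$, this gives a direct comparison.

**Corollary 2.5.** *Let the topics be drawn from $\mathrm{Dir}(\beta,\dots,\beta)$, and let $e^{-\sqrt V}\le\delta\le1/2$. With probability at least $1-2\delta$,*

$$\max_i|\hat\sigma_i-\sigma_i|\le C_\beta\sqrt{\frac{\log(1/\delta)}D}\Big(\frac{\ell_K^2}{L\sqrt V}+\frac1V\Big).$$

Thus the term $1/L$ in (1) shrinks by a factor of order $\sqrt V/\ell_K^2$, and $1/\delta$ becomes $\log(1/\delta)$.

### 2.4 The Exact Constant

The critical level turns out to be $\sqrt{\|\mathbf M\|/(DL(L-1))}$. Our second estimator takes as input any resolution $\theta$ at or above this level.

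**Theorem 2.6.** *For every integer $K_0$ and all $\epsilon,\delta\in(0,1)$, there are $c>0$ and an estimator $\tilde\sigma$ with the following property. Given $\theta>0$, put $s=DL(L-1)\theta^2$, and suppose that*

$$K\le K_0,\qquad\|\mathbf M\|\le s,\qquad L\omega\le c\sqrt s,\qquad D\ge1/c.\tag{5}$$

*Then, with probability at least $1-\delta$,*

$$\max_i|\tilde\sigma_i-\max(\sigma_i,\theta)|\le\epsilon\theta.$$

*In particular, replacing each $\tilde\sigma_i\le(1+\epsilon)\theta$ by $\theta/2$ estimates every $\sigma_i$ to within $(\frac12+2\epsilon)\theta$.*

If all word probabilities are $O(1/V)$, the third condition in (5) holds whenever $L=o(\sqrt V)$, because $\|\mathbf M\|\ge1/V$.

*Proof.* Write $o(1)$ for quantities that tend to zero as $c\to0$, uniformly under (5).

**Step 1: the statistics.** Form $n=\lfloor D/r\rfloor$ groups of $r=\lfloor c^{-1/2}\rfloor$ documents. Let $\mathbf x_{dl}$ be the basis vector of the $l$th word of document $d$, and let $\hat p_d=L^{-1}\sum_l\mathbf x_{dl}$. For group $i$, define

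$$Y_i=\frac1{rL(L-1)}\sum_d\sum_{l\ne l'}\mathbf x_{dl}\mathbf x_{dl'}^\top-\frac{\alpha_0}{\alpha_0+1}\cdot\frac1{r(r-1)}\sum_{d\ne d'}\hat p_d\hat p_{d'}^\top,$$

where $d,d'$ range over the group. The $Y_i$ are independent with mean $\mathbf M_2$. For $\operatorname{Re}\zeta\ge0$, average a matrix product over all orderings:

$$\Phi(\zeta)=\frac1{n!}\sum_\pi\operatorname{tr}\prod_{i=1}^n\Big(I-\frac{\zeta Y_{\pi(i)}}{n\theta}\Big)-V.$$

For a finite sum $g(x)=\sum_ac_a(e^{-\zeta_ax}-1)$, put $\Phi[g]=\sum_ac_a\Phi(\zeta_a)$. Let $z_i=\sigma_i/\theta$. Lemma 2.7 below shows that $\Phi[g]$ estimates $\sum_ig(z_i)$ accurately whenever $g$ is small on a disc of radius greater than one.

**Step 2: the test functions.** Put $\epsilon'=\epsilon/2$. Let $\chi_0$ equal $0$ on $[0,1+\epsilon']$, equal $1$ on $[1+2\epsilon',\infty)$, and be linear in between.

Mergelyan's theorem [Rud87, Theorem 20.5] states that, on a compact set with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply it to

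$$\{e^{-x}:x\in\mathbb C,\ |x|\le1+\epsilon'\}\cup[0,e^{-1-\epsilon'}],$$

which is a closed Jordan domain with a segment attached at one point. For any $\eta>0$, we obtain a polynomial $\chi$ in $e^{-x}$ such that

$$\chi(0)=0,\qquad|\chi|\le\eta\ \text{ on }\{|x|\le1+\epsilon'\},\qquad|\chi-\chi_0|\le\eta\ \text{ on }[0,\infty).$$

The first property is arranged by subtracting a small constant.

Choose a rescaled Fejér density $k$ with mass at most $1/(8K_0)$ outside $[-\epsilon',\epsilon']$. Its Fourier transform $\hat k$ is supported in an interval $[-\tau_0,\tau_0]$ that does not depend on $\eta$.

For $|\tau|\le\tau_0$, let $g_\tau(x)=\chi(x)e^{-\mathrm i\tau x}$. Since $\chi(0)=0$, this function has the form required in Step 1. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $\eta e^{2\tau_0}(1+\epsilon')^{-j}$. Lemma 2.7 gives, uniformly in $\tau$,

$$\mathbb E\Big|\Phi[g_\tau]-\sum_i\chi_0(z_i)e^{-\mathrm i\tau z_i}\Big|^2\le C_{K_0,\epsilon}\,\eta^2+o(1).$$

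**Step 3: counting.** Put $\nu(y)=\sum_i\chi_0(z_i)k(y-z_i)$. Let $\tilde\nu$ be the real part of the inverse Fourier transform of $\hat k(\tau)\Phi[g_\tau]$. By Plancherel's identity, $\mathbb E\|\tilde\nu-\nu\|_{L^2}^2\le C_{K_0,\epsilon}\eta^2+o(1)$.

Fix $t>0$ with $K_0\int\min(k,2t)\le1/8$. Separating the cases $|\tilde\nu-\nu|\le t$ and $|\tilde\nu-\nu|>t$ shows that, pointwise,

$$|(\tilde\nu-t)_+-\nu|\le\min(\nu,2t)+2|\tilde\nu-\nu|^2/t.$$

Choose $\eta$ small, and then $c$ small. With probability at least $1-\delta$, the integral of the right side is at most $1/4$. On this event, $\tilde N(y)=\int_y^\infty(\tilde\nu-t)_+$ satisfies, for all $y\ge1+\epsilon'$,

$$\#\{i:z_i\ge y+\epsilon'\}-\tfrac38\le\tilde N(y)\le\#\{i:z_i>y-\epsilon'\}+\tfrac38.$$

Define $\tilde z_i=\sup\big(\{1\}\cup\{y\ge1+\epsilon':\tilde N(y)\ge i-\frac12\}\big)$. Then $1\le\tilde z_i\le\max(1,z_i+\epsilon')$. Also, $\tilde z_i\ge z_i-\epsilon'$ whenever $z_i\ge1+2\epsilon'$. Taking $\tilde\sigma_i=\theta\tilde z_i$ proves the theorem. ∎

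**Lemma 2.7.** *Let $g(x)=\sum_ac_a(e^{-\zeta_ax}-1)=\sum_{j\ge1}g_jx^j$, with $\operatorname{Re}\zeta_a\ge0$. Under (5),*

$$\mathbb E\Big|\Phi[g]-\sum_ig(\sigma_i/\theta)\Big|^2\le2K_0\sum_{j\ge1}j|g_j|^2+o(1).$$

*The remainder is uniform when $\sum_a|c_a|$ and $\max_a|\zeta_a|$ are bounded.*

Appendix C contains this variance calculation.

### 2.5 Analysis of the Number of Topics

First, let $\hat K=\#\{i:\hat\sigma_i>0\}$. On the event of Theorem 2.1, $\hat K\le K$ for any topics, and $\hat K=K$ if $\sigma_K>\delta_*$.

For Dirichlet topics, [CHL15, Theorem 2.4] bounds $\sigma_K$ below at the order $1/(K^2V)$. At that signal strength, the sufficient number of documents improves from

$$K^4\Big(1+\frac{V^2}{L^2}\Big)\frac1\delta\qquad\text{to}\qquad K^4\Big(1+\frac{\ell_K^4V}{L^2}\Big)\log\frac1\delta,$$

up to constants depending on the hyperparameters. For fixed $K$ and $\delta$, and $L\le\sqrt V$, this amounts to $O(V/L)$ words in total.

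Second, suppose that a lower bound $\sigma\le\sigma_K$ is given. Apply Theorem 2.6 with $\theta=\sigma/(1+3\epsilon)$, and count the estimates above $(1+\epsilon)\theta$. Under the other conditions in (5), this recovers $K$ as soon as

$$DL(L-1)\sigma^2\ge(1+3\epsilon)^2\|\mathbf M\|.\tag{6}$$

The next section shows that the factor $(1+3\epsilon)^2$ cannot be replaced by any constant below one.

## 3 Tightness of the Bounds

The proof below uses the second-moment method, with a truncation of the kind used in [PWBM18]. The order of the bound in part (2), without its constant, appears in [CKT23].

**Theorem 3.1.** *Fix $\alpha_0>0$ and put $b=1/(\alpha_0+1)$.*

*(1) Let $4/V\le\kappa_0\le1$ and $0<\delta<1/16$. For every estimator of the singular values, there is an LDA model with $K\le2$ and $\kappa\le\kappa_0$ under which, with probability greater than $\delta$, its maximum error is at least*

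$$c_{\alpha_0}\min\Big\{\kappa_0,\ \Big(\kappa_0+\frac{\sqrt{\kappa_0}}L\Big)\sqrt{\frac{\log(1/\delta)}D}\Big\}.$$

*(2) For each $\gamma\in(0,1)$ there are $\delta_\gamma>0$ and $V_\gamma$ with the following property. Let $V\ge V_\gamma$ be even, and suppose $\theta=(VDL(L-1))^{-1/2}\le b/V$. Consider the models with $\|\mathbf M\|=1/V$ and $\omega\le2/V$. Every test of $K=1$ against $K=2$, $\sigma_2=\gamma\theta$, errs with probability at least $\delta_\gamma$ on one of them. Hence every estimator of $\sigma_2$ has error at least $\gamma\theta/2$ with that probability on one of them.*

Part (1) matches Theorem 2.1 up to $\ell_K$, since the zero estimator has error at most $\kappa$. The models in part (2) satisfy (5) when $L\le c\sqrt V/2$ and $D\ge1/c$. Thus, for success probability tending to one, the constant $\frac12$ in Theorem 2.6 and the threshold (6) are exact.

*Proof.* Suppose $\mathcal L\ge0$ is at most the likelihood ratio of an alternative to a null. Cauchy–Schwarz gives $(\mathbb E_0\mathcal L)^2\le\mathbb E_0\min(1,\mathcal L)\,(1+\mathbb E_0\mathcal L^2)$. Every test therefore has, under one of the two hypotheses, error probability at least

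$$\frac{(\mathbb E_0\mathcal L)^2}{2(1+\mathbb E_0\mathcal L^2)}.\tag{7}$$

**Splitting a topic.** Let the null have one topic $p$. Let the alternative have topics $p\pm u$ and parameters $(\alpha_0/2,\alpha_0/2)$, where $u\perp\mathbf 1$, $u\perp p$ and $|u_v|\le p_v$. Then $p_d=p+t_du$, where $t_d\in[-1,1]$ is symmetric and

$$\mathbb Et_d^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{\alpha_0+2i+1}\le(2k-1)!!\,b^k.$$

Under the alternative, $\mathbf M=pp^\top+buu^\top$ and $\sigma_2=b\|u\|^2$.

Take two choices $(u,t)$ and $(u',t')$, and put $y=\sum_vu_vu_v'/p_v$. The product of their conditional likelihood ratios has null expectation $\prod_d(1+t_dt_d'y)^L\ge0$. The binomial expansion and the moment bound give

$$\mathbb E_{t'}\prod_d(1+t_dt_d'y)^L\le\exp\Big(\tfrac12L(L-1)\,b\,y^2\sum_dt_d^2\Big).\tag{8}$$

**Part (1).** By (7), it suffices to give pairs of models with the stated separation whose likelihood ratio has second moment at most $\delta^{-1/2}$.

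Let $p$ put mass $a=\sqrt{\kappa_0}/4$ on each of two words and spread the rest uniformly. Take $u=\epsilon a(e_1-e_2)$, with $\epsilon^4=\min\{1,\log(1/\delta)/(4DL^2a^2)\}$. Then $\|p\pm u\|^2\le4a^2+1/(V-2)\le\kappa_0$. By (8), the second moment is at most $\exp(2DL^2a^2\epsilon^4)\le\delta^{-1/2}$. The values of $\sigma_2$ differ by $2ba^2\epsilon^2$, which gives the term involving $\sqrt{\kappa_0}/L$.

For the other term, take two topics that are uniform on disjoint sets of $\lceil1/\kappa_0\rceil$ words. Compare the parameters $\alpha_0(\frac12,\frac12)$ and $\alpha_0(\frac12+\eta,\frac12-\eta)$, where $0<\eta\le1/8$. The values of $\sigma_1$ differ by at least $b\eta\kappa_0/2$.

Reveal the $h_d$, which can only help a test. The second moment of the likelihood ratio of one $h_d$ is a smooth even function of $\eta\in[-\frac18,\frac18]$ that equals one at zero. For the corpus it is therefore at most $\exp(C_{\alpha_0}D\eta^2)$. Take $\eta=c_{\alpha_0}\min\{1,\sqrt{\log(1/\delta)/D}\}$.

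**Part (2).** Let $p$ be uniform and $u=\epsilon\xi/V$, where $\xi$ is a uniformly random sign vector with sum zero. Choose $\epsilon\le1$ so that $b\epsilon^2/V=\gamma\theta$.

Let $\mathcal L$ be the mixture likelihood ratio, with the integral over $t$ restricted to $\sum_dt_d^2\le Db/\gamma$. Markov's inequality gives $\mathbb E_0\mathcal L\ge1-\gamma$. Dropping the restriction on $t'$ and applying (8), we get

$$\mathbb E_0\mathcal L^2\le\mathbb E\exp\big(\gamma\langle\xi,\xi'\rangle^2/(2V)\big).$$

Serfling's inequality [Ser74] states that a sum of $n$ draws without replacement from $V$ numbers in $[-1,1]$ deviates from its mean by at least $x$ with probability at most $2\exp\{-x^2/(2n(1-(n-1)/V))\}$. The variable $\langle\xi,\xi'\rangle/2$ is such a sum with $n=V/2$, so

$$\Pr(|\langle\xi,\xi'\rangle|\ge x)\le2e^{-x^2/(2(V+2))}.$$

Once $\gamma(V+2)/V\le\sqrt\gamma$, integration gives $\mathbb E_0\mathcal L^2\le2/(1-\sqrt\gamma)$. Now apply (7). ∎

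## 4 Discussion and Conclusions

### 4.1 Generalization

The proofs of Theorems 2.1 and 2.6 use only that the $h_d$ are independent and identically distributed. Running either estimator with $\alpha_0$ set to zero estimates the spectrum of $\mathbf M$. Since $\mathbf M\succeq\mathbf M_2$ and $\operatorname{rank}\mathbf M\le K$, topics can be counted without knowing $\alpha_0$. The same applies to correlated topic models and to mixtures of multinomials.

Lemma 2.2 applies to any model with two conditionally independent views that have the same mean and covariance. In a spherical Gaussian mixture with known variance $\sigma^2$, for example, an observation $X$ supplies the views $X\pm\sigma g$, where $g$ is an independent standard Gaussian vector.

### 4.2 Conclusion

The singular values of the LDA moment can be estimated much more accurately than the moment itself. We determined the minimax rate up to $\log\log K$, and the exact constant for bounded $K$ and short documents.

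We do not know whether the factor $\log\log K$ is necessary. The exact constant also remains open for growing $K$ and for long documents. Theorem 2.6 is a statistical statement, and we make no claim about the running time of its estimator. The absolute constants in Theorem 2.1 have not been optimized.

## A Lemmas for Theorem 2.1

### A.1 Determinants and Permanents

The following scaling argument is the one used to approximate permanents in [LSW00].

**Lemma A.1.** *Every complex $k\times k$ matrix $A$ satisfies $|\det A|^2\le e^k\operatorname{per}(|A_{ij}|^2)$.*

*Proof.* By continuity, assume that no entry vanishes. A positive matrix can be made doubly stochastic by scaling its rows and columns [Sin64]. Both sides change by the same factor under such scalings, so assume $(|A_{ij}|^2)$ is doubly stochastic. Hadamard's inequality gives $|\det A|\le1$. By the Egorychev–Falikman theorem [Ego81], every doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k\ge e^{-k}$. ∎

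### A.2 Proof of Lemma 2.3

Let $N(t)$ be (2) with $S$ in place of $\hat S$, so that

$$N(t)=\sum_{\lambda_i>0}\big[\phi((\lambda_i-t)/w)-\phi(-t/w)\big].$$

Take a rectangle with horizontal sides on $\operatorname{Im}z=\pm w$ and distant vertical sides. Its boundary lies in $\Omega_w$, and it encloses both spectra. The argument principle and integration by parts give

$$\hat N(t)-N(t)=-\frac1{2\pi\mathrm iw}\oint\phi'((z-t)/w)\operatorname{Log}f(z)\,dz.$$

On the contour, $|\operatorname{Log}f|\le2\epsilon_0$. For $|y|\le1$, we have $|\phi'(x+\mathrm iy)|\le Ce^{-(\cosh x)/2}$. Sending the vertical sides to infinity shows that $|\hat N-N|\le C\epsilon_0$. Choose $\epsilon_0$ so that this is at most $1/4$.

For $x\ge0$, we have $\phi(-x)=1-\phi(x)\le C\exp(-e^x/2)$. The solution of $\phi(-s_K)=1/(16K)$ therefore satisfies $s_K\le C\ell_K$. Since $N$ has at most $K$ summands,

$$N(t)\le\min\big\{K,\ \#\{j:\lambda_j>t-s_Kw\}+\tfrac1{16}\big\}\qquad(t\ge0),$$

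$$N(t)\ge\#\{j:\lambda_j\ge t+s_Kw\}-\tfrac18\qquad(t\ge s_Kw).$$

The first bound gives $\hat\lambda_i\le\lambda_i+s_Kw$, and $\hat\lambda_i=0$ for $i>K$. If $\lambda_i\ge(2s_K+1)w$, apply the second bound at a grid point in $[\lambda_i-(s_K+1)w,\lambda_i-s_Kw]$ to get $\hat\lambda_i\ge\lambda_i-(s_K+1)w$. Otherwise, $\hat\lambda_i\ge0$ suffices. ∎

### A.3 Proof of Lemma 2.4

Given the $p_d$, the $Z_d$ are independent, with $\mathbb EZ_d=\Lambda_d$ and

$$\operatorname{Var}Z_d=m^2\|\Gamma_d\|_F^2+2m^3p_d^\top\Gamma_dp_d\le\Lambda_d+2\Lambda_d^{3/2}.$$

Hence $\mathbb EZ^{(i)}\le2\Lambda^{(i)}$. By Markov's inequality, both upper bounds hold with probability at least $0.98$.

Put $\Lambda_*=10^8$. If $\Lambda_d\ge\Lambda_*$, Chebyshev's inequality gives $\Pr(Z_d<\Lambda_d/2)\le12/\sqrt{\Lambda_*}<0.002$. The same argument applies to $Z^{(1)}$, so $\Lambda^{(1)}\le\Lambda_*+2Z^{(1)}$ except with probability $0.002$.

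Let $H=\sum_{\Lambda_d\ge\Lambda_*}\Lambda_d^2$. By Markov's inequality, except with probability $0.004$, the indices with $Z_d<\Lambda_d/2$ contribute at most $H/2$ to this sum. In that case $H\le8Z^{(2)}$, and so

$$\Lambda^{(2)}\le(1+\Lambda_*)\Lambda^{(1)}+8Z^{(2)}.$$

Finally, $Z^{(1)}\le Z^{(2)}$ because the $Z_d$ are integers. ∎

## B Tail Bound for Dirichlet Topics

**Lemma B.1.** *Under the assumptions of Corollary 2.5, $\kappa\le C_\beta/V$ with probability at least $1-\delta$.*

*Proof.* Write $\mu_1=g/\|g\|_1$, where the $g_v$ are independent $\mathrm{Gamma}(\beta,1)$ variables. Then $\mu_1$ is independent of $\|g\|_1$. For an integer $k\ge2$, Jensen's inequality gives

$$\mathbb E\kappa^k\le\mathbb E\|\mu_1\|^{2k}\le\mathbb E\|g\|^{2k}/(V\beta)^{2k}.$$

Put $B=4\max(1,\beta)^2$, so that $\mathbb Eg_v^{2j}\le B^j(j!)^2$. Expand the power and group the terms by the number $i$ of nonzero exponents:

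$$\mathbb E\|g\|^{2k}\le B^kk!\sum_{k_1+\dots+k_V=k}\prod_vk_v!\le B^k\sum_{i=1}^kk!\binom Vi\binom{k-1}{i-1}k^{k-i}\le B^k(V+k^2)^k.$$

The last step uses $k!\binom Vi\le V^ik^{k-i}$. Apply Markov's inequality with $k=\max(2,\lceil\log(1/\delta)\rceil)\le2\sqrt V$. ∎

## C Variance Calculation for Lemma 2.7

Constants in this appendix may depend on $K_0$. Put $G_i=(Y_i-\mathbf M_2)/(\theta\sqrt n)$ and $Q=\mathbf M/s$. Covariances of matrices refer to their vectorizations. From (5) and $\mathbf M\succeq\mathbf M_1\mathbf M_1^\top$,

$$\operatorname{tr}Q^j\le K_0\ \ (j\ge1),\qquad 0\le Q_{uv}\le\psi_v:=\omega(\mathbf M_1)_v/s,\qquad\|\psi\|\le\omega/\sqrt s=o(1).\tag{9}$$

We use the generalized Cauchy–Schwarz inequality [Fri04]. If functions $f_1,\dots,f_j$ depend on variables ranging over finite sets, and every variable occurs in at least two of them, then

$$\sum\prod_i|f_i|\le\prod_i\|f_i\|_2.\tag{10}$$

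Here the sum is over all variables, and each norm is over the variables of that function.

### C.1 Covariance of One Group

Let $\Sigma=\operatorname{Cov}G_1$, and let $\mathsf F$ be the transposition operator on matrices. We claim that

$$\|\Sigma-\Sigma_0\|_F=o(1),\qquad\Sigma_0:=(I+\mathsf F)\operatorname{diag}(Q_{uv}),\qquad\operatorname{Var}\operatorname{tr}G_1\le2K_0+o(1).\tag{11}$$

Write $\varepsilon_{dl}=\mathbf x_{dl}-p_d$, $\bar\varepsilon_d=\hat p_d-p_d$, $\xi_d=\hat p_d-\mathbf M_1$ and $a_0=\alpha_0/(\alpha_0+1)$. Put $H_d=\sum_{l\ne l'}\varepsilon_{dl}\varepsilon_{dl'}^\top/(L(L-1))$. Then

$$\begin{aligned}Y_1-\mathbf M_2={}&\frac1r\sum_d\Big[H_d+(p_dp_d^\top-\mathbf M)+(p_d\bar\varepsilon_d^\top+\bar\varepsilon_dp_d^\top)-a_0(\mathbf M_1\xi_d^\top+\xi_d\mathbf M_1^\top)\Big]\\&-\frac{a_0}{r(r-1)}\sum_{d\ne d'}\xi_d\xi_{d'}^\top.\end{aligned}$$

Call $\|\operatorname{Cov}X\|_F+\operatorname{Var}\operatorname{tr}X$ the *size* of a centered random matrix $X$. We need two facts.

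- If $u,v$ are independent, then $\mathbb E\langle u,v\rangle^2$ and the Frobenius norm of the second moment of $uv^\top$ are both at most $\|\mathbb Euu^\top\|_F\|\mathbb Evv^\top\|_F$. This can also be applied conditionally on $p_d$.
- For centered $X,X'$ and an independent copy $(\tilde X,\tilde X')$ of the pair,
$$\|\operatorname{Cov}(X,X')\|_F^2=\mathbb E\langle X,\tilde X\rangle\langle X',\tilde X'\rangle\le\|\operatorname{Cov}X\|_F\|\operatorname{Cov}X'\|_F.$$
Thus adding a matrix of size $o(1)$ to one of bounded size changes its covariance, and the variance of its trace, by $o(1)$.

We have $\|p_d\|^2\le\omega$, $\|\mathbf M_1\|^2\le\omega$ and $\mathbb E\|p_d\|^2\le K_0s$. Hence $\mathbb E\|\Gamma_d\|_F/L$ and $\|\operatorname{Cov}\xi_d\|_F$ are at most $\Delta:=\omega+\sqrt{K_0s}/L=O(\sqrt s/L)$. The four contributions other than that of $H_d$ have sizes

$$O(\omega^2/r),\qquad O(\omega\Delta/r),\qquad O(\omega\Delta/r),\qquad O(\Delta^2/r^2).$$

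Each is $o(n\theta^2)$, since $n\theta^2=(1+o(1))s/(rL(L-1))$ and $r\to\infty$. For the remaining contribution,

$$\operatorname{Cov}H_d=\frac{(I+\mathsf F)\,\mathbb E[\Gamma_d\otimes\Gamma_d]}{L(L-1)},\qquad\operatorname{Var}\operatorname{tr}H_d=\frac{2\,\mathbb E\|\Gamma_d\|_F^2}{L(L-1)}\le\frac{2K_0s}{L(L-1)}.$$

Replacing $\Gamma_d$ by $\operatorname{diag}(p_d)$ changes $\mathbb E[\Gamma_d\otimes\Gamma_d]$ by at most $2\mathbb E\|p_d\|^3\le2\omega\sqrt{K_0s}=o(s)$ in Frobenius norm. This proves (11).

### C.2 Reduction to Cycle Statistics

Let $B=I-\zeta\mathbf M_2/(n\theta)$. We have $z_1^2/n\le\omega^2/(n\theta^2)=O(c^2r)=o(1)$. For bounded $\zeta$ with $\operatorname{Re}\zeta\ge0$, and small $c$, it follows that

$$\|B^k\|\le2\quad(0\le k\le n),\qquad\operatorname{tr}B^n-V=\sum_i(e^{-\zeta z_i}-1)+o(1).$$

Since $\mathbb E\Phi(\zeta)=\operatorname{tr}B^n-V$, the bias in Lemma 2.7 is $o(1)$.

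Expand the product of the factors $B-\zeta G_i/\sqrt n$. A nonempty set of indices of size $j$ contributes an average of terms

$$(-\zeta/\sqrt n)^j\operatorname{tr}(B^{k_1}G_{i_1}\cdots B^{k_j}G_{i_j}),\qquad0\le k_1,\dots,k_j\le n.$$

Contributions of different sets are orthogonal. Let $\Phi_j(\zeta)$ be the sum over the sets of size $j$.

For deterministic matrices $X_i$ and $j\ge2$, expanding the squared trace and applying (10) gives

$$\mathbb E|\operatorname{tr}(X_1G_1\cdots X_jG_j)|^2\le\prod_i\|(X_i\otimes I)\Sigma(X_i\otimes I)^*\|_F.\tag{12}$$

Each factor is at most $C\|X_i\|^2$. If $X=B^k-I$, the corresponding factor is $o(1)$. Indeed, $X$ has bounded rank and norm, and (9) gives $0\preceq\Sigma_0\preceq2I\otimes\operatorname{diag}(\psi)$. For the same $X$, we also have $\mathbb E|\operatorname{tr}XG_1|^2\le\|X\|_F^2\|\Sigma\|=o(1)$. Together with (11), this covers $j=1$.

There are two consequences. First,

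$$\mathbb E|\Phi_j(\zeta)|^2\le\binom nj\Big(\frac{C|\zeta|^2}n\Big)^j\le\frac{(C|\zeta|^2)^j}{j!}.\tag{13}$$

Second, for fixed $j$ we may replace the powers of $B$ by $I$, one at a time. This gives

$$\Phi_j(\zeta)=\frac{(-\zeta)^j}{j!}U_j+o_{L^2}(1),\qquad U_j=n^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}\operatorname{tr}(G_{i_1}\cdots G_{i_j}).\tag{14}$$

### C.3 Variance of the Cycle Statistics

We show that $\mathbb EU_j^2\le2jK_0+o(1)$ for each fixed $j$. The case $j=1$ is part of (11). For $j\ge2$,

$$\mathbb EU_j^2\le\sum_{\pi\in S_j}\mathbb E\big[\operatorname{tr}(G_1\cdots G_j)\operatorname{tr}(G_{\pi(1)}\cdots G_{\pi(j)})\big].$$

Each expectation is a sum of products of $j$ entries of $\Sigma$, in which every summation variable occurs in two factors. By (10) and (11), we may replace $\Sigma$ by $\Sigma_0$ at a cost of $o(1)$.

Regard each trace as a cycle with $j$ edges. Each factor of $\Sigma_0$ identifies an edge of the second cycle with the corresponding edge of the first, in one of two directions. A choice of $\pi$ and of the directions therefore yields a multigraph, obtained by merging vertices of the first cycle. Its contribution is the sum, over vertex labels, of $\prod_{\text{edges }uv}Q_{uv}$.

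If no vertices merge, the second cycle traverses the first. Such a traversal is determined by its first edge and the direction of that edge. There are thus $2j$ such choices, and each contributes $\operatorname{tr}Q^j\le K_0$.

Otherwise, some edge $uv$ is a loop or has an endpoint $u$ that meets at least four edges. Bound the factor of this edge by $\psi_v$. Every variable still occurs in at least two factors. By (9) and (10), the contribution is at most $\|\psi\|\|Q\|_F^{j-1}=o(1)$. This proves the bound on $\mathbb EU_j^2$.

By (14), the $j$th orthogonal component of $\Phi[g]$ is $g_jU_j+o_{L^2}(1)$. The bound (13) is summable in $j$, uniformly for bounded $\zeta$, so we may sum the variances and pass to the limit. Adding the squared bias proves Lemma 2.7. ∎
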